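\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\sloppy

\title{Which Arm Does the Constrained APT Algorithm Play?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang's CAPT algorithm for constrained multi-armed bandits was proposed as an index rule that plays an optimal feasible arm with probability tending to one. Its analysis, however, concerns only a set reported at the end of the run. We study the arm $I_t$ that is played at time $t$. With a positive tolerance, every arm receives a positive fraction of the plays. With zero tolerance, we find the limit law of $I_t$ on every instance with nondegenerate distributions on $[0,1]$. The arms that lie exactly on the reward threshold or the cost threshold compete, and their variances alone decide the winner. This gives a necessary and sufficient condition for asymptotic optimality. An arm on a threshold is played with probability $(\log t)^{-\beta+o(1)}$ for an explicit $\beta\geq0$. Any other arm is played with probability $O(1/(t\log t))$, and we obtain the exact constant when the distributions have densities. As a special case, the regret of the unconstrained APT algorithm run at the optimal value is asymptotic to an explicit multiple of $\log\log T$.
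\end{abstract}

\section{Introduction}

A constrained multi-armed bandit (CMAB) has a finite set $A$ of $N\geq2$ arms. Each play of $a\in A$ returns a reward with mean $\mu_a$ and variance $\sigma_{a,1}^2$, and a cost with mean $C_a$ and variance $\sigma_{a,2}^2$. All rewards and costs are mutually independent, and their distributions depend only on the arm. Throughout, \emph{the samples lie in $[0,1]$ and all the variances are positive}. Given a level $C$, an arm is feasible if $C_a\leq C$, and some arm is assumed to be feasible. Let $\mu^*$ be the largest mean reward of a feasible arm, and let $A_f^*$ be the set of feasible arms that attain it. An algorithm that plays $I_t$ at time $t$ is \emph{asymptotically optimal} if $\Pr\{I_t\in A_f^*\}\to1$.

With this criterion in view, Chang~\cite{chang} introduced the ``Constrained Anytime Parameter-free Thresholding'' (CAPT) algorithm. It is given $\mu^*$ and a tolerance $\epsilon\geq0$, and it plays an arm that minimizes
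\[
\left(\min\{|\bar X_a-\mu^*|,\,|\bar Y_a-C|\}+\epsilon\right)\sqrt{T_a}.
\]
Here $T_a$ is the current number of plays of $a$, and $\bar X_a$ and $\bar Y_a$ are its average reward and cost. The theorem in~\cite{chang} says that, for $\epsilon>0$, a set computed from the final averages is approximately correct with high probability. It makes no statement about $I_t$. We therefore ask: \emph{which arm does CAPT play?}

For $\epsilon>0$ the answer is easy. Every arm keeps a positive share of the plays, so CAPT is not asymptotically optimal in the above sense unless all arms are optimal. The substance of the question is at $\epsilon=0$, where the complexity used in~\cite{chang} is always infinite. Call an arm \emph{critical} if $\mu_a=\mu^*$ or $C_a=C$. Every optimal arm is critical. Because the two thresholds are joined by a minimum, so is any poor arm that meets the constraint with equality. The index of a critical arm has no drift, and the law of large numbers cannot rank such arms.

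In Section~\ref{sec:limit} we show that CAPT ranks them by variance, although it never estimates a variance. Each critical arm has a \emph{precision} $\lambda_a$, the sum of the inverse variances over the thresholds on which it lies. The limit law of $I_t$ is carried by arms of the largest precision $\lambda^*$, and we compute this law in all cases, including ties. It can be a point mass at the arm with the worst reward.

In Section~\ref{sec:rate} we obtain the speed of convergence. A critical arm of smaller precision is played with a probability that decays only as a power of $\log t$, and we identify the power. For an arm at distance $g_a>0$ from the nearer threshold, we prove that
\[
\Pr\{I_t=a\}\sim\frac{2}{\lambda^*g_a^2}\cdot\frac1{t\log t}
\]
when the distributions have densities. The upper bound of this order needs no densities. These statements concern a single time $t$ and do not follow from estimates of the number of plays. The main tool is a local limit theorem for the time at which a centered random walk, in one or two dimensions, first crosses a square-root boundary.

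\section{Related Works}

CAPT extends the APT algorithm of Locatelli \emph{et al.}~\cite{locatelli}. They also consider APT with zero tolerance and threshold $\mu^*$ in the unconstrained model. They show that the most played arm is optimal with high probability, and they give a logarithmic regret bound. Earlier, Salomon and Audibert~\cite{salomon} proved a high-probability logarithmic bound for the one-sided version of this rule, called GCL$^*$. Our results replace the logarithmic bound for APT by an exact $\log\log T$ asymptotic. In particular, APT does not have the bounded regret that other algorithms achieve when $\mu^*$ is known~\cite{bpr},~\cite{gms}. In the constrained model, arms with $C_a=C$ were already singled out as a difficulty in Chang's study of a randomized strategy~\cite{changcmab}.

Several works describe how an algorithm divides its plays. Kalvit and Zeevi~\cite{kalvit} show that UCB shares them evenly among arms with the best mean. Fan and Glynn~\cite{fan} give limit theorems for the regret of UCB and Thompson sampling. The closest precedent for our first result is Remark~2 of Cowan and Katehakis~\cite{cowan}. For a different index rule, they report simulations in which one of several optimal arms takes most of the plays. They speculate that the variances may matter through the law of the iterated logarithm. The results of these three works concern cumulative counts. We know of no earlier limit law, or sharp single-round rate, for the arm played by APT or CAPT.

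On the probabilistic side, the limit law of the maximum of one normalized random walk is due to Darling and Erd\H{o}s~\cite{darling}. For two walks we use a theorem of D\k{e}bicki \emph{et al.}~\cite{debicki} on simultaneous Gaussian extremes. Local estimates of passage times are known for curved boundaries reached by drift~\cite{woodroofe} and for centered walks with a constant boundary~\cite{doney}. We need a different regime, in which a centered walk crosses the boundary $x\sqrt k$ at a time $k$ that is doubly exponential in $x^2$.

\section{The Arm Played by CAPT}
\label{sec:limit}

\subsection{Algorithm}

We may draw all samples in advance. Let $X_{a,n}$ and $Y_{a,n}$ be the reward and the cost of the $n$th play of $a$, and put
\[
S_{a,1}(n)=\sum_{i\leq n}(X_{a,i}-\mu^*),\qquad S_{a,2}(n)=\sum_{i\leq n}(Y_{a,i}-C).
\]
The index of $a$ after $n$ plays and its running maximum are
\[
K_a(n)=\min_{j=1,2}\frac{|S_{a,j}(n)|}{\sqrt n}+\epsilon\sqrt n,\qquad M_a(n)=\max_{1\leq k\leq n}K_a(k),
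\]
with $M_a(0)=0$. Let $T_a(t)$ count the plays of $a$ through time $t$. Fix an order on $A$.

\medskip
\noindent\textbf{The sampling rule of CAPT}
\begin{itemize}
\item[1.] \textbf{Initialization:} Play every arm once.
\item[2.] \textbf{Loop:} At each $t>N$, let $I_t$ be the first arm that minimizes $K_a(T_a(t-1))$, and play it.
\end{itemize}

\subsection{Asymptotic Optimality}

Let $g_a=\min\{|\mu_a-\mu^*|,|C_a-C|\}$. The set of critical arms is $A_0=\{a:g_a=0\}$, and it contains $A_f^*$. For $a\in A_0$, let $J_a$ be the set of $j$ for which $S_{a,j}$ has mean zero, and define
\[
d_a=|J_a|\in\{1,2\},\qquad \lambda_a=\sum_{j\in J_a}\sigma_{a,j}^{-2}.
\]
Let $(\lambda^*,d^*)$ be the lexicographic maximum of $(\lambda_a,d_a)$ over $A_0$. The arms that attain it form the \emph{winning set} $A_w$.

To describe ties we need a constant. With independent standard Brownian motions $W_j$, let
\[
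\mathcal H_a=\lim_{L\to\infty}\frac1L\int_{\mathbb R^{J_a}}e^{\sum_jw_j}\Pr\Bigl\{\exists s\leq L\ \forall j\in J_a:\ \frac{W_j(s)}{\sigma_{a,j}}-\frac{s}{2\sigma_{a,j}^2}>w_j\Bigr\}\,dw.
\]
This is a generalized Pickands constant. It is finite and positive, and it equals $\lambda_a/2$ if $d_a=1$~\cite{debicki}. Put
\[
h_a=(2/\pi)^{d_a/2}\,\mathcal H_a\prod_{j\in J_a}\sigma_{a,j},\qquad r_a(x)=h_a\,x^{2-d_a}e^{-\lambda_ax^2/2}.
\]
Finally, set $p_a=0$ for $a\notin A_w$, and
\begin{equation}\label{eq:p}
p_a=\int_0^\infty h_ae^{-h_az}\prod_{b\in A_w\setminus\{a\}}(1-e^{-h_bz})\,dz,\qquad a\in A_w.
\end{equation}
This is the probability that $a$ holds the largest of independent exponential variables with rates $h_b$, $b\in A_w$. Thus the $p_a$ sum to one. If $d^*=1$, they are uniform on $A_w$.

\begin{thm}\label{thm:limit}
As $t\to\infty$, CAPT satisfies the following.
\begin{itemize}
\item[(a)] If $\epsilon>0$, then $T_a(t)/t\to(g_a+\epsilon)^{-2}/\sum_b(g_b+\epsilon)^{-2}$ almost surely (a.s.). Hence CAPT is asymptotically optimal only if $A_f^*=A$.
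\item[(b)] If $\epsilon=0$, then $\Pr\{I_t=a\}\to p_a$ for every $a$, and $T_{I_t}(t)/t\to1$ in probability. Hence CAPT is asymptotically optimal if and only if $A_w\subseteq A_f^*$.
\item[(c)] If $\epsilon=0$, then a.s.
\[
\frac{T_a(t)}{\log\log t}\to\frac2{\lambda^*g_a^2}\quad(a\notin A_0),\qquad
\frac{\log\log T_a(t)}{\log\log t}\to\frac{\lambda_a}{\lambda^*}\quad(a\in A_0).
\]
The first limit also holds in $L^1$.
\end{itemize}
\end{thm}

The proof rests on three lemmas, which adapt known ideas. The first reduces an index rule to a comparison of running extrema, as in Weber's proof of the Gittins index theorem~\cite{weber}. The second uses the spectral approach of Aldous and Brown~\cite{aldous} to rare hitting times. The third passes from an Ornstein--Uhlenbeck process to the random walk, as in~\cite{darling}.

We write $\ell_n=\log\log n$. The positive constants $c$ and $B$, and those in $O(\cdot)$, may depend on the instance and on parameters declared fixed. They may change from line to line. We omit the subscript $a$ when only one arm is involved.

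For $n\geq1$, denote the $(n+1)$st play of $a$ by $(a,n)$, and call $M_a(n)$ its \emph{level}.

\begin{lem}\label{lem:order}
Suppose that $M_a(n)\to\infty$ for every $a$. Then all plays $(a,n)$ take place, in the lexicographic order of $(M_a(n),a,n)$.
\end{lem}

\begin{pf}
Suppose that $(a,n)$ takes place while $(b,k)$, with $b\neq a$, has not. Choose $n'\leq n$ with $K_a(n')=M_a(n)$. When $(a,n')$ took place, $b$ had been played $k'\leq k$ times. Therefore $(M_a(n),a)<(K_b(k'),b)\leq(M_b(k),b)$, which gives the order. Some arm is played infinitely often and its levels are unbounded. The same inequality then shows that no play is postponed forever.
\end{pf}

Let $L(t)$ be the level of the play at time $t+1$. The lemma gives
\begin{equation}\label{eq:sandwich}
M_b(T_b(t)-1)\leq L(t)\leq M_b(T_b(t))\qquad\text{for all }b\in A.
\end{equation}

For the next two lemmas, let $\epsilon=0$ and fix a critical arm. The processes $U_j(s)=e^{-s/2}W_j(e^s)$, $j\in J$, are independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-|s|/2}$. Put
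\[
V(s)=\min_{j\in J}\sigma_j|U_j(s)|,\qquad G(s,x)=\Pr\Bigl\{\sup_{[0,s]}V<x\Bigr\}.
\]

\begin{lem}\label{lem:ou}
For $x>0$ there are numbers $\Lambda=\Lambda(x)$ and $\alpha\geq1-2\Lambda$, and a positive measure $\nu$ of mass at most $1-\alpha$, such that
\begin{equation}\label{eq:spectral}
G(s,x)=\alpha e^{-\Lambda s}+\int_{[1/2,\infty)}e^{-\rho s}\nu(d\rho)\leq e^{-\Lambda s}.
\end{equation}
Moreover, $\Lambda(x)\sim r(x)$ as $x\to\infty$, and for $\delta>0$,
\begin{equation}\label{eq:anti}
G(s,x+\delta)-G(s,x)\leq B\delta\sqrt{1+s}.
\end{equation}
\end{lem}

\begin{pf}
The process $U$ is reversible for the standard normal law, and its negative generator has discrete spectrum $0,1/2,1,\ldots$, with $0$ simple. Kill $U$ on $\{y:\min_j\sigma_j|y_j|\geq x\}$. Let $\Lambda$ be the lowest Dirichlet eigenvalue, with a normalized eigenfunction $\phi$. By the min-max principle, all the other Dirichlet eigenvalues are at least $1/2$. Expanding the constant function in the eigenfunctions gives~\eqref{eq:spectral} with $\alpha=(\E\phi(U(0)))^2$. The Gaussian Poincar\'e inequality gives $1-\alpha=\mathrm{Var}\,\phi(U(0))\leq2\Lambda$.

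For a sign vector $\varsigma$, let $V_\varsigma=\sup_{[0,s]}\min_j\varsigma_j\sigma_jU_j$. Then $\sup_{[0,s]}V=\max_\varsigma V_\varsigma$. Adding the constant $\delta\varsigma_j/\sigma_j$ to each $U_j$ adds $\delta$ to $V_\varsigma$. The constant function $1$ has squared Cameron--Martin norm $1+s/4$. This shift therefore changes the law of $U$ on $[0,s]$ by at most $B\delta\sqrt{1+s}$ in total variation. The same quantity bounds $\Pr\{x\leq V_\varsigma<x+\delta\}$, and summing over $\varsigma$ gives~\eqref{eq:anti}.

Applied to our processes, Theorem~4.1 of~\cite{debicki} states that for fixed $s>0$,
\[
\Pr\{V_\varsigma>x\}\sim s\,\mathcal H\,x^2\prod_{j\in J}\Pr\{U_j(0)>x/\sigma_j\}\sim2^{-d}s\,r(x).
\]
If two different $V_\varsigma$ exceed $x$, then some $U_j$ oscillates by at least $2x/\sigma_j$. Its increments have variance at most $2$. By the Borell--TIS inequality, this has probability at most $e^{-(1+o(1))x^2/\sigma_j^2}$. If there is a second coordinate $j'$, then $|U_{j'}|$ must also reach $x/\sigma_{j'}$, which has probability at most $e^{-(1+o(1))x^2/(2\sigma_{j'}^2)}$. The intersections are thus $o(r(x))$, and $1-G(s,x)\sim s\,r(x)$.

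By~\eqref{eq:spectral}, $1-e^{-\Lambda s}\leq1-G(s,x)\leq(s+2)\Lambda$. Letting first $x$ and then $s$ tend to infinity gives $\Lambda\sim r$.
\end{pf}

One more parameter controls the early samples. For $j=1,2$, let $\mathcal I_{a,j}(y)$ be the infimum over $\{|z|\geq y\}$ of the Cram\'er rate function of $S_{a,j}(1)$. For $a\in A_0$ define
\[
\gamma_a=\inf_{y>0}\frac{2(\mathcal I_{a,1}(y)+\mathcal I_{a,2}(y))}{y^2}.
\]
Hoeffding's inequality gives $\gamma_a\geq4$, and letting $y\to0$ gives $\gamma_a\leq\lambda_a$.

\begin{lem}\label{lem:max}
For a critical arm the following hold.
\begin{itemize}
\item[(a)] For large $x$ and $n\geq x^{25}$, $\Pr\{M(n)\leq x\}\leq e^{-r(x)(\log n)/3}+Be^{-cx^3}$. In particular, for fixed $0<v<1/\lambda$, $\Pr\{M(n)^2\leq2v\ell_n\}=O(e^{-c\ell_n^{3/2}})$.
\item[(b)] As $n,x\to\infty$, $\Pr\{M(n)\leq x\}-e^{-r(x)\log n}\to0$.
\item[(c)] For fixed $v>0$, $\Pr\{M(n)^2>2v\ell_n\}=(\log n)^{-\min\{(\lambda v-1)_+,\,\gamma v\}+o(1)}$.
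\item[(d)] $M(n)^2/(2\ell_n)\to1/\lambda$ a.s., and $\Pr\{M(\lfloor\eta n\rfloor)=M(n)\}\to1$ for fixed $\eta\in(0,1)$.
\end{itemize}
\end{lem}

\begin{pf}
By the Koml\'os--Major--Tusn\'ady theorem~\cite{kmt}, each $S_j$, $j\in J$, can be coupled with $W_j$ so that, for all $n$ and $z>0$,
\[
\Pr\Bigl\{\max_{k\leq n}|S_j(k)-\sigma_jW_j(k)|>B\log n+z\Bigr\}\leq Be^{-cz}.
\]
Combine this with Hoeffding's inequality and the Gaussian tail of Brownian oscillations. Outside an event of probability $O(e^{-cn_0^{1/4}})$, the following hold for all $k\geq n_0$ and $s\in[k,k+1]$:
\[
|S_j(k)-\sigma_jW_j(s)|\leq k^{1/4},\quad|S_j(k)|\leq k^{3/4}\quad(j\in J);\qquad|S_j(k)|>k^{3/4}\quad(j\notin J).
\]
In that case the minimum in $K(k)$ is attained in $J$, and $|K(k)-V(\log s)|<\delta:=2n_0^{-1/4}$. Hence, up to additive errors $O(e^{-cn_0^{1/4}})$,
\begin{equation}\label{eq:couple}
G(\log(n/n_0),x-\delta)\leq\Pr\Bigl\{\max_{n_0\leq k\leq n}K(k)\leq x\Bigr\}\leq G(\log(n/n_0),x+\delta).
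\end{equation}
Take $n_0=\lceil x^{12}\rceil$. The errors are then $O(e^{-cx^3})$, and $\Lambda(x\pm\delta)\sim r(x)$. With~\eqref{eq:spectral}, this proves (a).

Chernoff's bound and the independence of the two coordinates give $\Pr\{K(k)>x\}\leq4e^{-\gamma x^2/2}$ for every $k$. Conversely, fix $y>y'>0$ and take $k=\lceil x^2/y'^2\rceil$, which is at most $n_0$ for large $x$. Cram\'er's lower bound gives $\Pr\{K(k)>x\}\geq e^{-k(\mathcal I_1(y)+\mathcal I_2(y))-o(k)}$. Letting $y'\uparrow y$ and optimizing over $y$, we obtain
\begin{equation}\label{eq:early}
\Pr\{M(n_0)>x\}=e^{-\gamma x^2/2+o(x^2)}.
\end{equation}

If $r(x)\log n\to z\in(0,\infty)$, then $\log(n/n_0)\sim\log n$, and (b) follows from \eqref{eq:spectral}, \eqref{eq:couple} and~\eqref{eq:early}. The cases $z=0$ and $z=\infty$ follow by monotonicity in $x$.

Next let $x^2=2v\ell_n$. Then $r(x)\log n=(\log n)^{1-\lambda v+o(1)}$. The index exceeds $x$ during $[n_0,n]$ with probability $(\log n)^{-(\lambda v-1)_+ +o(1)}$. By~\eqref{eq:early}, it does so during $[1,n_0]$ with probability $(\log n)^{-\gamma v+o(1)}$. This proves (c).

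For the first part of (d), apply (a), (c) and the Borel--Cantelli lemma along $n_i=\lceil\exp(e^i)\rceil$, and use the monotonicity of $M$. For the second part, $\max_{\eta n\leq k\leq n}K(k)$ is tight by Kolmogorov's inequality, while $M(\lfloor\eta n\rfloor)\to\infty$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:limit}]
If $g_a+\epsilon>0$, the strong law gives $M_a(n)\sim(g_a+\epsilon)\sqrt n$ a.s. Together with Lemma~\ref{lem:max}(d), this shows that Lemma~\ref{lem:order} applies a.s.\ in all cases.

(a) By~\eqref{eq:sandwich}, $(g_a+\epsilon)^2T_a(t)\sim L(t)^2$ for every $a$, which gives the limit. By bounded convergence, the Ces\`aro averages of $\Pr\{I_t=a\}$ have the same positive limit.

(b) Fix $0<\eta\leq1/(2N)$, let $t'=\lfloor\eta t\rfloor$, and define the event
\begin{equation}\label{eq:xi}
\xi_a=\{M_a(t')=M_a(t)<M_b(t')\text{ for all }b\neq a\}.
\end{equation}
On $\xi_a$, the plays $(a,t'),\ldots,(a,t)$ are consecutive by Lemma~\ref{lem:order}. The first of them is preceded by at most $t'$ plays of each arm, so it occurs by time $Nt'+1\leq t$. The last occurs after time $t$. Thus $\xi_a$ implies $I_t=a$ and $T_a(t)\geq(1-N\eta)t$.

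Let $r_*(x)=x^{2-d^*}e^{-\lambda^*x^2/2}$, which is strictly decreasing for large $x$. Consider the independent variables $Z_b=r_*(M_b(t'))\log t'$. For critical $b$, Lemma~\ref{lem:max}(b) shows that $r_b(M_b(t'))\log t'$ converges in law to a standard exponential variable. If $b\in A_w$, then $r_b=h_br_*$, so $Z_b$ converges in law to an exponential variable with rate $h_b$. If $b\in A_0\setminus A_w$, then $r_*=o(r_b)$, so $Z_b\to0$ in probability. If $b\notin A_0$, then $Z_b\to0$ because $M_b(t')\sim g_b\sqrt{t'}$.

With Lemma~\ref{lem:max}(d), this gives $\Pr(\xi_a)\to p_a$ for $a\in A_w$. These limits sum to one and $\eta$ is arbitrary, so (b) follows.

(c) Some arm has at least $t/N$ plays, so~\eqref{eq:sandwich} gives
\[
\min_bM_b(\lceil t/N\rceil-1)\leq L(t)\leq\min_bM_b(t).
\]
Hence $L(t)^2\sim2\ell_t/\lambda^*$ a.s. Using~\eqref{eq:sandwich} again, $L(t)^2\sim g_a^2T_a(t)$ for $a\notin A_0$, and $L(t)^2\sim2\lambda_a^{-1}\log\log T_a(t)$ for $a\in A_0$. This proves the two a.s.\ limits.

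Now take $b\in A_f^*$. Hoeffding's maximal inequality on dyadic blocks gives $\Pr\{M_b(t)\geq x\}\leq2(1+\log_2t)e^{-x^2}$. The event $T_a(t)>n$ implies $K_a(n)\leq M_b(t)$. Comparing both sides with $g_a\sqrt n/2$, we get
\begin{equation}\label{eq:tail}
\Pr\{T_a(t)>n\}\leq B(\log t)e^{-cn},\qquad a\notin A_0.
\end{equation}
Thus $T_a(t)/\ell_t$ is uniformly integrable, and the first limit holds in $L^1$.
\end{pf}

\section{Transient Behavior of CAPT}
\label{sec:rate}

In this section $\epsilon=0$. We estimate the probability of playing a given arm at a given large time, and then work out some examples.

\subsection{Convergence}

For $a\in A_0$ define
\[
\beta_a=\frac1{\lambda_a}\sum_{b\in A_0}\min\{(\lambda_b-\lambda_a)_+,\ \gamma_b\}.
\]
This exponent is positive exactly when $\lambda_a<\lambda^*$. For $a$ to be played, every more precise arm $b$ must have had an unusually large index. That can happen late, by a Gaussian fluctuation, or early, by a large deviation. The two entries of the minimum are the costs of these two possibilities.

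We say that the instance \emph{has densities} if all reward and cost distributions are absolutely continuous.

\begin{thm}\label{thm:rate}
As $t\to\infty$, CAPT with $\epsilon=0$ satisfies the following.
\begin{itemize}
\item[(a)] If $a\in A_0$, then $\Pr\{I_t=a\}=(\log t)^{-\beta_a+o(1)}$.
\item[(b)] If $a\notin A_0$, then $\Pr\{I_t=a\}=O(1/(t\log t))$.
\item[(c)] If $a\notin A_0$ and the instance has densities, then
\[
\Pr\{I_t=a\}\sim\frac2{\lambda^*g_a^2\,t\log t}.
\]
\end{itemize}
\end{thm}

The order in (b) cannot be improved on any instance. Indeed, by Theorem~\ref{thm:limit}(c), $\sum_{s\leq t}\Pr\{I_s=a\}$ is asymptotic to a positive multiple of $\log\log t$.

A noncritical arm is typically played at time $t$ because a critical arm has just set a record for its index. For a critical arm we therefore need to estimate
\[
f(k,x)=\Pr\{M(k-1)\leq x\leq K(k)\}.
\]
The error in the coupling~\eqref{eq:couple} is far larger than $f(k,x)$. We use instead the concavity of the boundary $x\sqrt k$, which lets us compare a single time with an average over many times. Lemmas~\ref{lem:upper} and~\ref{lem:local} do this. Lemma~\ref{lem:renewal} is a Blackwell-type theorem of the kind found in nonlinear renewal theory~\cite{woodroofe},~\cite{lai}. We prove it directly because our index is a minimum over two walks.

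For the next two lemmas, fix a critical arm and write $S=(S_j)_{j\in J}$. Inequalities between vectors hold in every coordinate, and $\one=(1,\ldots,1)$. Let $\tilde K(n)=\min_{j\in J}|S_j(n)|/\sqrt n$ and
\[
D(n,k)=\{\tilde K(i)\leq x\text{ for }n\leq i<k,\ \ \tilde K(k)\geq x\}.
\]
As seen in the proof of Lemma~\ref{lem:max}, $K=\tilde K$ at all times from $n_0$ on, outside an event of probability $O(e^{-cn_0^{1/4}})$.

\begin{lem}\label{lem:upper}
Let $k$ be large and $u=\max\{x,2\}$. If $0\leq x\leq k^{1/8}$, $k_0\leq k/4$ and $|y|\leq\sqrt k/u$, then the walk started from $y$ at time $k_0$ satisfies
\begin{equation}\label{eq:cond}
\Pr\{D(\lceil3k/4\rceil,k)\mid S(k_0)=y\}\leq B\,r(u)/k.
\end{equation}
Consequently, for all $x\geq0$,
\begin{equation}\label{eq:fupper}
f(k,x)\leq\frac{B\,r(u)}k\Pr\{M(\lfloor k^{1/4}\rfloor)\leq x\}+Be^{-ck^{1/4}}.
\end{equation}
\end{lem}

\begin{pf}
Split the event according to the signs of $S(k)$. After reflecting coordinates, it suffices to treat $S(k)\geq0$. Let $m=\lfloor k/u^2\rfloor$ and $v=x/(2\sqrt k)$. For $i\geq0$ define
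\[
R(i)=S(k-m+i)-S(k-m)-iv\one,\qquad Q_i=\{z\in\mathbb R^d:z+R(i)>0\}.
\]
Let $Z=S(k-m)-(x\sqrt k-mv)\one$, which is independent of $R$. By concavity, $x\sqrt{k-i}\leq x\sqrt k-iv$. Our event therefore implies
\[
Z\in\Gamma:=\{z:z+R(m)\geq0\}\setminus\bigcup_{i<m}Q_i.
\]

We first bound the law of $Z$. Put $\theta_j=u/(\sigma_j^2\sqrt k)$ and $\psi=\log\E e^{\theta\cdot S(1)}\geq0$. Since $u\leq k^{1/8}$, a Taylor expansion and the assumptions give
\[
k\psi=\lambda u^2/2+O(1),\qquad\theta\cdot(x\sqrt k-mv)\one=\lambda u^2+O(1),\qquad\theta\cdot y=O(1).
\]
Tilt the increments between $k_0$ and $k-m$ by $\theta$. There are at least $k/2$ of them. Under the tilted law the coordinates are independent and bounded, with variances bounded away from zero. By the Berry--Esseen theorem, their sum falls in any given unit cube with probability $O(k^{-d/2})$. Undoing the tilt gives
\begin{equation}\label{eq:box}
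\Pr\{Z\in z+[0,1]^d\}\leq Bk^{-d/2}e^{-\lambda u^2/2}e^{-\theta\cdot z}\qquad\text{for all }z.
\end{equation}
Let $\omega(dz)=e^{-\theta\cdot z}dz$ and $\Gamma'=\{z:z+R(m)\geq-\one\}\setminus\bigcup_{i<m}Q_i$. Each $Q_i$ is an increasing set, so $Z\in\Gamma$ implies $Z-[0,1]^d\subseteq\Gamma'$. Integrating~\eqref{eq:box} over $\Gamma'$ yields
\begin{equation}\label{eq:volume}
\Pr\{Z\in\Gamma\}\leq Bk^{-d/2}e^{-\lambda u^2/2}\,\E\omega(\Gamma').
\end{equation}

We next bound $\E\omega(\Gamma')$. Let $q_n=\E\omega(Q_n\setminus\bigcup_{i<n}Q_i)$. Dropping $Q_0$ from the union and translating by $R(1)$ shows that
\[
q_{n+1}\leq\E e^{\theta\cdot R(1)}\,q_n\leq e^\psi q_n.
\]
Since $m\psi=O(1)$, it follows that for $m\leq n\leq2m$,
\[
q_n\leq\frac Bm\sum_{i=0}^mq_i=\frac Bm\,\E\omega\Bigl(\bigcup_{i\leq m}Q_i\Bigr)\leq\frac Bm\prod_j\frac{\E\exp(\theta_j\max_{i\leq m}R_j(i))}{\theta_j}\leq\frac{B}{m\prod_j\theta_j}.
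\]
The last step uses $v\geq0$, Doob's inequality and $m\theta_j^2=O(1)$.

The increments of $S$ are centered and nondegenerate, and $v\to0$. Hence there is a constant $m_0$ such that $\Pr\{R(m+m_0)-R(m)>\one\}\geq c$ for all large $k$. This event is independent of $\Gamma'$, and it implies $\Gamma'\subseteq Q_{m+m_0}\setminus\bigcup_{i<m}Q_i$. Therefore
\[
c\,\E\omega(\Gamma')\leq\sum_{n=m}^{m+m_0}q_n\leq B\,\frac{u^2}k\cdot\frac{k^{d/2}}{u^d}.
\]
With~\eqref{eq:volume}, this proves~\eqref{eq:cond}.

For $x\leq k^{1/8}$, we obtain~\eqref{eq:fupper} by conditioning on the first $k_0=\lfloor k^{1/4}\rfloor$ samples, since $|S(k_0)|\leq2k_0\leq\sqrt k/u$. For larger $x$, Hoeffding's inequality gives $f(k,x)\leq2e^{-2k^{1/4}}$.
\end{pf}

When there are densities we use Prokhorov's theorem~\cite{prokhorov}: standardized sums of i.i.d.\ variables with a density and a finite variance converge to the normal law in total variation. For a centered walk with independent coordinates, it gives
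\begin{equation}\label{eq:tv}
d_{\rm TV}(S(n)+y,\,S(n'))\to0\qquad\text{if }n\to\infty,\ n'/n\to1,\ |y|=o(\sqrt n).
\end{equation}
If $n'=n$, the walk need not be centered.

\begin{lem}\label{lem:local}
Assume densities. As $k\to\infty$, uniformly for $x^2/\ell_k$ in a compact subset of $(0,\infty)$,
\[
f(k,x)=\frac{r(x)}k\bigl(\Pr\{M(k)\leq x\}+o(1)\bigr).
\]
\end{lem}

\begin{pf}
Call a quantity negligible if it is $o(r(x)/k)$. We have $(\log k)^{-B}\leq r(x)\leq(\log k)^{-c}$, so $O(k^{-2})$ is negligible. Put
\[
k_1=\lfloor k/\log^2k\rfloor,\qquad w=\lfloor k/\log^4k\rfloor.
\]
We may identify $K$ with $\tilde K$ from time $w$ on. By~\eqref{eq:spectral} and~\eqref{eq:couple},
\begin{equation}\label{eq:gap}
\Pr\Bigl\{\max_{w\leq i\leq k}K(i)>x\Bigr\}=O(r(x)\ell_k)+o(1)\to0.
\end{equation}
By Hoeffding's inequality, $\Pr\{|S(n)|>\sqrt k/(4x)\}=O(k^{-2})$ for $n\leq2k_1$. Thus~\eqref{eq:cond} allows two operations on an event contained in $D(\lceil3k'/4\rceil,k')$, where $|k'-k|\leq w$. Each changes its probability negligibly.
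\begin{itemize}
\item[(i)] We may impose or drop constraints $\tilde K(i)\leq x$ at times $i\in[w,2k_1]$. To see this, use~\eqref{eq:gap} and apply~\eqref{eq:cond} with $k_0=2k_1$.
\item[(ii)] Suppose that the event depends only on the walk from a time $n\leq2k_1$ on. We may then change the law of $S(n)$ by $o(1)$ in total variation, provided the new law gives mass $O(k^{-2})$ to $\{|y|>\sqrt k/(2x)\}$.
\end{itemize}

Let $q(k')=\Pr(D(k_1,k'))$. By (i), $f(k,x)$ differs negligibly from $\Pr(\{M(w)\leq x\}\cap D(k_1,k))$. Condition on the first $w$ samples. Outside an event of probability $O(k^{-2})$, we have $|S(w)|\leq\sqrt{k_1}/\ell_k$. By~\eqref{eq:tv}, operation (ii) then applies to the conditional law of $S(k_1)$. Hence
\[
f(k,x)=\Pr\{M(w)\leq x\}\,q(k)+o(r(x)/k).
\]
In view of~\eqref{eq:gap}, it remains to show that $q(k)\sim r(x)/k$.

We claim that $q$ is nearly increasing:
\begin{equation}\label{eq:mono}
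q(k')\leq q(k'+i)+o(r(x)/k)\qquad\text{uniformly for }k-w\leq k'\leq k,\ 0\leq i\leq w.
\end{equation}
Fix a sign vector $\varsigma$ and let $\delta=x(\sqrt{k'+i}-\sqrt{k'})=o(\sqrt{k_1})$. Define a shifted walk by $S'(n+i)=S(n)+\delta\varsigma$ for $n\geq k_1$. By concavity, $x\sqrt n+\delta\leq x\sqrt{n+i}$ for $n\leq k'$, with equality at $n=k'$. So if $S$ realizes $D(k_1,k')$ with final signs $\varsigma$, then $S'$ realizes $D(k_1+i,k'+i)$ with the same final signs. By~\eqref{eq:tv} and (ii), we may replace $S'$ by $S$ in the latter event. Summing over $\varsigma$ and applying (i) proves~\eqref{eq:mono}.

Up to negligible errors, $q(k)$ therefore lies between the averages of $q$ over $(k-w,k]$ and over $(k,k+w]$. Since there are densities, $\tilde K(i)=x$ has probability zero, and the sums of $q$ telescope. By~\eqref{eq:couple} with $n_0=k_1$ and by~\eqref{eq:anti},
\[
\sum_{k<k'\leq k+w}q(k')=G(s,x)-G(s+\log(1+w/k),x)+O(k^{-1/5}),\qquad s=\log(k/k_1).
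\]
Here $s\to\infty$ and $\Lambda s\to0$. Since $\nu$ has mass at most $2\Lambda$, \eqref{eq:spectral} gives
\[
-\partial_sG(s,x)=\alpha\Lambda e^{-\Lambda s}+O(\Lambda e^{-s/2})\sim r(x).
\]
The sum is thus asymptotic to $r(x)w/k$. The same calculation applies to $(k-w,k]$, and $q(k)\sim r(x)/k$ follows.
\end{pf}

\begin{lem}\label{lem:renewal}
For a noncritical arm, define the measure $\mathcal U(I)=\sum_{n\geq1}\Pr\{M(n)^2\in I\}$. Then $\sup_{y\geq0}\mathcal U([y,y+1])<\infty$. If there are densities, then $\mathcal U((y,y+\kappa])\to\kappa/g^2$ as $y\to\infty$, for every $\kappa>0$.
\end{lem}

\begin{pf}
Let $\tau(y)=\min\{n:K(n)^2>y\}$, so that $\mathcal U((y,y+\kappa])=\E[\tau(y+\kappa)-\tau(y)]$. Hoeffding's inequality gives $\Pr\{\tau(y)>n\}\leq4e^{-cn}$ for $n\geq4y/g^2$. Hence $\E\tau(y)^2=O(1+y^2)$, and only large $y$ need be considered.

Reflect the two walks so that their drifts are positive. The smaller drift is then $g$. Put $n_\pm=\lfloor y/g^2\pm y^{2/3}\rfloor$ and
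\[
Z(n)=\min_jS_j(n)-\sqrt{yn},\qquad\vartheta(s)=\min\{n\geq n_-:Z(n)>s\}.
\]
Outside an event of probability $O(e^{-cy^{1/5}})$, both walks stay within $y^{3/5}$ of their means until time $n_+$. Since the increments are bounded, we also have $\tau(y)\geq cy$. It follows that, outside this event, $n_-<\tau(y)\leq\tau(y+\kappa)\leq n_+$.

On $[n_-,n_+]$ we have $\sqrt{(y+\kappa)n}-\sqrt{yn}=\kappa/(2g)+o(1)$. So, for fixed $0<\rho_-<\kappa/(2g)<\rho_+$ and outside the same event,
\[
\tau(y)=\vartheta(0),\qquad\vartheta(\rho_-)\leq\tau(y+\kappa)\leq\vartheta(\rho_+).
\]
Fix $\rho>0$ and let $\Delta(s)=\vartheta(s+\rho)-\vartheta(s)$. After time $n_-$, the increments of $\sqrt{yn}$ are at most $2g/3$. The strong Markov property and Hoeffding's inequality then show that $\Delta(s)$ has an exponential tail, uniformly in $s$ and $y$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1)$ to all the expectations involved. This proves the first assertion and reduces the second to $\E\Delta(0)\to2\rho/g$.

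Assume densities and let $m=\lfloor y^{1/4}\rfloor$. For every $s$, $\Delta(s)$ is the same function of $(S_j(n_-)-s)_{j=1,2}$ and of the later increments. By~\eqref{eq:tv} and the uniform tail bound, $\E\Delta(s)=\E\Delta(0)+o(1)$ uniformly for $0\leq s\leq m\rho$. Therefore
\[
\E\Delta(0)=\E\frac1m\sum_{i=0}^{m-1}\Delta(i\rho)+o(1)=\E\frac{\vartheta(m\rho)-\vartheta(0)}m+o(1).
\]
With probability tending to one, $0<Z(\vartheta(0))\leq B$, and during the next $O(m)$ steps the minimum in $Z$ is attained by walks of drift $g$. The increments of $\sqrt{yn}$ there are $g/2+o(1)$. By the law of large numbers, $Z(\vartheta(0)+i)=gi/2+o(m)$ in probability, uniformly for $i=O(m)$. So the last ratio tends to $2\rho/g$ in probability. It is uniformly integrable, being an average of the $\Delta(i\rho)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:rate}]
Fix $a$ and $n\leq\sqrt t$, and write $x=M_a(n)$. For $b\neq a$, let $\tau_b$ be the number of plays of $b$ that precede $(a,n)$. By Lemma~\ref{lem:order}, $\tau_b$ depends only on $x$ and the samples of $b$, and
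\[
M_b(\tau_b-1)\leq x\leq K_b(\tau_b).
\]
The play $(a,n)$ occurs at time $t$ exactly when
\[
\tau_b=k_b:=t-1-n-\sum_{b'\neq a,b}\tau_{b'}.
\]
Let $\zeta_b$ be the event that $k_b$ is the largest among $k_b$ and the $\tau_{b'}$, $b'\neq a,b$, with ties settled by the order of the arms. Neither $k_b$ nor $\zeta_b$ depends on the samples of $b$. On $\zeta_b$ we have $t/N\leq k_b\leq t$ for large $t$.

Split according to the most played arm $b$. By~\eqref{eq:tail}, noncritical $b$ contribute $O(e^{-ct})$. For critical $b$, condition on the samples of all other arms. This gives
\begin{equation}\label{eq:decomp}
\Pr\{I_t=a,\ T_a(t-1)\leq\sqrt t\}\leq\sum_{b\in A_0\setminus\{a\}}\ \sum_{n\leq\sqrt t}\E[f_b(k_b,M_a(n));\,\zeta_b]+O(e^{-ct}).
\end{equation}
With densities, ties between levels have probability zero, and~\eqref{eq:decomp} holds with equality. By~\eqref{eq:fupper}, on $\zeta_b$,
\begin{equation}\label{eq:F}
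f_b(k_b,x)\leq\frac{BF_b(x)}t+Be^{-ct^{1/4}},\qquad F_b(x):=r_b(\max\{x,2\})\Pr\{M_b(\lfloor t^{1/5}\rfloor)\leq x\}.
\end{equation}

(a) The functions $F_b$ are bounded, so~\eqref{eq:decomp} is $O(t^{-1/2})$. If instead $I_t=a$ and $T_a(t-1)>\sqrt t$, then $M_a(\lfloor\sqrt t\rfloor)\leq M_b(t)$ for every $b$. For fixed $0<v<1/\lambda_a$, independence gives
\[
\Pr\{I_t=a\}\leq O(t^{-1/2})+\Pr\{M_a(\lfloor\sqrt t\rfloor)^2\leq2v\ell_t\}+\prod_{b\in A_0\setminus\{a\}}\Pr\{M_b(t)^2>2v\ell_t\}.
\]
By Lemma~\ref{lem:max}(a), the middle term decays faster than every power of $\log t$. Apply Lemma~\ref{lem:max}(c) to the product and let $v\uparrow1/\lambda_a$. This gives the upper bound.

For the lower bound, fix $v>1/\lambda_a$ and use the event~\eqref{eq:xi}:
\[
\Pr\{I_t=a\}\geq\Pr\{M_a(t')^2=M_a(t)^2\leq2v\ell_{t'}\}\prod_{b\neq a}\Pr\{M_b(t')^2>2v\ell_{t'}\}.
\]
The first factor tends to one by Lemma~\ref{lem:max}(d), and the factors with $b\notin A_0$ tend to one by the strong law. Apply Lemma~\ref{lem:max}(c) to the others and let $v\downarrow1/\lambda_a$.

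(b) By~\eqref{eq:tail}, the event $T_a(t-1)>\sqrt t$ can be ignored. Fix a critical $b$ and insert~\eqref{eq:F} in~\eqref{eq:decomp}. Lemma~\ref{lem:renewal} gives
\[
(\log t)\sum_n\E F_b(M_a(n))\leq B\sum_{y=0}^\infty\ \sup_{x^2\in[y,y+1]}F_b(x)\log t.
\]
By Lemma~\ref{lem:max}(a), the terms with $y\leq\ell_t/\lambda_b$ sum to $o(1)$. For larger $y$, put $z_y=r_b(\sqrt y)\log t$. The same lemma bounds the $y$th term by
\[
Bz_ye^{-cz_y}+B(\log t)e^{-cy^{3/2}}.
\]
(If $y$ is too large for that lemma to apply, then $z_y\leq1$ and the bound is immediate.) The second parts sum to $o(1)$. Since $z_{y+1}/z_y\to e^{-\lambda_b/2}<1$, the first parts have a bounded sum. This proves (b).

(c) The last estimate also shows that we may restrict the $b$th sum in~\eqref{eq:decomp} to levels $x$ with
\[
x^2>\ell_t/\lambda_b,\qquad\eta\leq r_b(x)\log t\leq1/\eta.
\]
Indeed, after multiplication by $t\log t$, the omitted part vanishes as $t\to\infty$ and then $\eta\to0$. In the remaining range, $x^2\sim2\ell_t/\lambda_b$, and $x^2$ runs over an interval of bounded length. Also $f_b(k_b,x)=O(1/(t\log t))$ on $\zeta_b$. The estimates below are conditional on the samples of $a$ and uniform in this range.

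Suppose that $b\notin A_w$, and take $b'\in A_w$. Then $r_{b'}(x)\log t\to0$. By Lemma~\ref{lem:max}(b), $\Pr(\zeta_b)\leq\Pr\{\tau_{b'}\leq t\}\to0$. So $b$ contributes $o(1/(t\log t))$.

Suppose that $b\in A_w$, and put $z=r_*(x)\log t$. For $b'\in A_w\setminus\{b\}$, Lemma~\ref{lem:max}(b) shows that $\Pr\{\tau_{b'}\leq t/\log t\}$ and $\Pr\{\tau_{b'}\leq t\}$ both equal $1-e^{-h_{b'}z}+o(1)$. For $b'\notin A_w\cup\{a\}$, both tend to one. Up to probability $o(1)$, $\zeta_b$ is therefore the event that $\tau_{b'}\leq t/\log t$ for all $b'\neq a,b$. On that event $k_b\sim t$. Lemmas~\ref{lem:local} and~\ref{lem:max}(b) now give
\[
t\log t\;\E[f_b(k_b,x);\,\zeta_b]=h_bze^{-h_bz}\prod_{b'\in A_w\setminus\{b\}}(1-e^{-h_{b'}z})+o(1).
\]

It remains to sum over $n$. The restriction $n\leq\sqrt t$ can be removed, because $\sum_{n>\sqrt t}\Pr\{M_a(n)^2\leq B\ell_t\}\to0$ by Hoeffding's inequality. The sum is then an integral in $y=x^2$ against $\mathcal U_a$. Let $y_t$ be the large solution of $r_*(\sqrt{y_t})\log t=1$. In our range, $z=(1+o(1))e^{-\lambda^*(y-y_t)/2}$. By Lemma~\ref{lem:renewal}, $\mathcal U_a(y_t+\cdot)$ converges vaguely to $g_a^{-2}$ times Lebesgue measure. Change variables from $y$ to $z$, and let $\eta\to0$. By~\eqref{eq:p}, the contribution of $b$ to $t\log t\,\Pr\{I_t=a\}$ tends to $2p_b/(\lambda^*g_a^2)$. The $p_b$ sum to one, which proves (c).
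\end{pf}

\subsection{Example}

Suppose first that all rewards and costs are Bernoulli and that $A_f^*=\{a^*\}$. If $C_{a^*}=C$, then $a^*$ lies on both thresholds and has the strictly largest precision, so CAPT is asymptotically optimal. If $C_{a^*}<C$, Theorem~\ref{thm:limit} says that CAPT is asymptotically optimal exactly when both of the following hold:
\begin{itemize}
\item no other arm has mean reward $\mu^*$;
\item no arm has mean cost $C$, or else $\mu^*(1-\mu^*)<C(1-C)$.
\end{itemize}

For a failure, take $C=1/5$ and two arms with $(\mu_1,C_1)=(1/2,1/10)$ and $(\mu_2,C_2)=(1/100,1/5)$. Arm~2 is worse in both reward and cost. Yet $\lambda_1=4<25/4=\lambda_2$, so $\Pr\{I_t=2\}\to1$.

For a slow success, take $C=1/2$, $(\mu_1,C_1)=(4/5,1/10)$ and $(\mu_2,C_2)=(1/100,1/2)$. Now $\lambda_1=25/4$ and $\lambda_2=4$. Since $\lambda_1-\lambda_2<4\leq\gamma_1$, the two theorems give
\[
\Pr\{I_t=2\}=(\log t)^{-9/16+o(1)},\qquad T_2(t)=\exp\bigl((\log t)^{16/25+o(1)}\bigr)\ \text{ a.s.}
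\]
The number of plays of arm~2 is thus a.s.\ $t^{o(1)}$, while its expectation is $t(\log t)^{-9/16+o(1)}$.

Finally, allow general distributions and take $C=2$. Then $|S_{a,2}(n)|\geq n\geq|S_{a,1}(n)|$, so CAPT is APT with threshold $\mu^*$ and zero tolerance. Let $\sigma_*^2$ be the smallest reward variance among the optimal arms. The limit law of $I_t$ is uniform on the optimal arms with that variance. By Theorem~\ref{thm:limit}(c), the expected regret satisfies
\[
\sum_a(\mu^*-\mu_a)\,\E T_a(T)\sim2\sigma_*^2\Bigl(\sum_{a:\mu_a<\mu^*}\frac1{\mu^*-\mu_a}\Bigr)\log\log T.
\]
The variances of the inferior arms do not enter the constant.

\section{Concluding Remark}

Taking the minimum of two thresholding indices makes an arm attractive as soon as it lies on either threshold. With zero tolerance, CAPT then prefers the least noisy such arm, whatever its reward. When the optimal arms are the only critical ones, CAPT is asymptotically optimal, with an error probability of order at most $1/(t\log t)$, and no smaller order is possible.

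Our results are asymptotic for a fixed instance, and their natural clock is $\log\log t$. They should not be read as numerical approximations at moderate horizons. Our proof of the exact constant in Theorem~\ref{thm:rate}(c) needs densities, and we have not determined whether lattice distributions cause oscillations. Nor have we treated the version of CAPT in~\cite{chang} that estimates $\mu^*$. There a play of one arm changes the indices of the others, so Lemma~\ref{lem:order} no longer applies.

\begin{thebibliography}{99}
\bibitem{aldous} D. J. Aldous and M. Brown, ``Inequalities for rare events in time-reversible Markov chains I,'' in \emph{Stochastic Inequalities}, IMS Lecture Notes, vol.~22, 1992.
\bibitem{bpr} S. Bubeck, V. Perchet, and P. Rigollet, ``Bounded regret in stochastic multi-armed bandits,'' in \emph{Proc. COLT}, 2013.
\bibitem{changcmab} H. S. Chang, ``An asymptotically optimal strategy for constrained multi-armed bandit problems,'' arXiv:1805.01237, 2018.
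\bibitem{chang} H. S. Chang, ``An index-based deterministic asymptotically optimal algorithm for constrained multi-armed bandit problems,'' arXiv:2007.14550, 2020.
\bibitem{cowan} W. Cowan and M. N. Katehakis, ``Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret,'' arXiv:1505.02865, 2015.
\bibitem{darling} D. A. Darling and P. Erd\H{o}s, ``A limit theorem for the maximum of normalized sums of independent random variables,'' \emph{Duke Math. J.}, vol.~23, 1956.
\bibitem{debicki} K. D\k{e}bicki, E. Hashorva, L. Ji, and K. Tabi\'s, ``Extremes of vector-valued Gaussian processes: Exact asymptotics,'' \emph{Stochastic Process. Appl.}, vol.~125, 2015; arXiv:1505.06461.
\bibitem{doney} R. A. Doney, ``Local behaviour of first passage probabilities,'' \emph{Probab. Theory Related Fields}, vol.~152, 2012.
\bibitem{fan} L. Fan and P. W. Glynn, ``The typical behavior of bandit algorithms,'' arXiv:2210.05660, 2022.
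\bibitem{gms} A. Garivier, P. M\'enard, and G. Stoltz, ``Explore first, exploit next: The true shape of regret in bandit problems,'' \emph{Math. Oper. Res.}, vol.~44, 2019.
\bibitem{kalvit} A. Kalvit and A. Zeevi, ``A closer look at the worst-case behavior of multi-armed bandit algorithms,'' arXiv:2106.02126, 2021.
\bibitem{kmt} J. Koml\'os, P. Major, and G. Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. II,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~34, 1976.
\bibitem{lai} T. L. Lai and D. Siegmund, ``A nonlinear renewal theory with applications to sequential analysis II,'' \emph{Ann. Statist.}, vol.~7, 1979.
\bibitem{locatelli} A. Locatelli, M. Gutzeit, and A. Carpentier, ``An optimal algorithm for the thresholding bandit problem,'' in \emph{Proc. ICML}, 2016.
\bibitem{prokhorov} Yu. V. Prokhorov, ``A local theorem for densities,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~83, 1952.
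\bibitem{salomon} A. Salomon and J.-Y. Audibert, ``Robustness of anytime bandit policies,'' arXiv:1107.4506, 2011.
\bibitem{weber} R. Weber, ``On the Gittins index for multiarmed bandits,'' \emph{Ann. Appl. Probab.}, vol.~2, 1992.
\bibitem{woodroofe} M. Woodroofe, ``A renewal theorem for curved boundaries and moments of first passage times,'' \emph{Ann. Probab.}, vol.~4, 1976.
\end{thebibliography}

\end{document}
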